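\documentclass[twocolumn,aps,amsmath,amssymb]{revtex4}

\begin{document}

\title{A short proof of the exact steady state of the Barab\'asi queuing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The steady state of Barab\'asi's queue, for any list length $L$ and any
probability $p<1$ of serving by priority, was found by Anteneodo, who solved a
master equation for the number of priorities above a threshold. Here we prove
the same formula with no master equation and no recursion. A time step is split
into two moves, and each is seen to be a heat-bath update of one truncated
binomial distribution. The distributions of the ranked priorities, in the whole
list and among the old tasks, are partial sums of that distribution. We also
recover the extremal and long-list limits and, for $0<p<1$ and $L\to\infty$,
the exponent $3/2$ of critical avalanches.
\end{abstract}

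\maketitle

\section{Introduction}

The time that people take to answer a letter or an e-mail is broadly
distributed~\cite{barabasi,bursts}. Barab\'asi attributed this to the habit of
doing urgent things first, and expressed the idea as a queuing model
(BQM)~\cite{barabasi}.

The model keeps a list of $L$ tasks, each carrying a priority. A step begins
with the selection of a task. The priority protocol, used with probability $p$,
selects a task of highest priority. The random protocol, used with probability
$1-p$, selects uniformly from the whole list. The selected task is then
replaced by a new one, whose priority is drawn independently from a fixed
continuous distribution. The other $L-1$ tasks are called old.

For $L=2$, V\'azquez solved the steady state~\cite{vazquez}, and Gabrielli and
Caldarelli treated the transient through a link with invasion
percolation~\cite{transient}. Komj\'athy, Simon and V\'ag\'o later gave a
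probabilistic derivation of V\'azquez's distribution~\cite{ksv}. For general
$L$, the steady distribution of the number of priorities above a threshold is
the main result of Anteneodo~\cite{anteneodo}.

The derivations known to us for general $L$, however, go through the transition
matrix of a birth-death chain. In Ref.~\cite{anteneodo} a three-term master
equation, with special entries at one boundary, is solved by recursion. The old
tasks then require a second evolution equation and a triangular linear system.
A birth-death chain is also used in a recent variant with discrete
priorities~\cite{atoms}. In the present work we keep the threshold count of
Ref.~\cite{anteneodo}, but replace these steps by two conditional
probabilities, which are read from Pascal's triangle. The principle behind the
argument is the standard one of the heat-bath algorithm, or Gibbs
sampler~\cite{diaconis}. Samplers with the same staircase structure, and their
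relation to birth-death chains, appear in Sec.~5 of Ref.~\cite{tan}. Our
contribution is to recognize the BQM as such a sampler, with binomial weights.

Section II contains the complete proof, followed by its consequences for ranked
priorities and limiting cases. Sections III and IV, which the proof does not
use, revisit the exact results of Ref.~\cite{anteneodo} on short waiting times
and on avalanches. Section V compares the two derivations.

\section{Exact treatment}

Let $L\ge1$ and $0\le p<1$. The case $p=1$ is settled at the end of this
section. We take new priorities to be uniform on $[0,1]$ and fix a threshold
$0<x<1$. For a general continuous cumulative distribution $R$, replace $x$ by
$R(x)$. A task is \emph{high} if its priority exceeds $x$, and \emph{low}
otherwise.

The result to be proved is the following~\cite{anteneodo}. \emph{From any
initial list, the probability of finding $n$ high tasks converges in time to a
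limit $P_n(x)$, given by
\begin{equation}\label{main}
P_n(x)=\frac{L!\,\Gamma(a+1)\,(1-x)^n}
{(L-n)!\,\Gamma(a+n+1)\,(1-p)\,x^n}\,P_0(x)
\end{equation}
for $1\le n\le L$, where $a=pL/(1-p)$ and $\sum_{n=0}^LP_n=1$.}

\medskip
\emph{Proof.} Put
\begin{equation}
\Lambda=\frac{L}{1-p}=L+a,\qquad z=\frac{x}{1-x}.
\end{equation}
Mark the position of the list that was selected last (initially, any position).
Let $b\in\{0,1\}$ count the low tasks at the mark, let $j\in\{0,\dots,L-1\}$
count those elsewhere, and let $m=j+b$. A step consists of two moves.

(i) \emph{Selection} relocates the mark and keeps $m$. If $m<L$, the top task
is high, so only the random protocol can select a low task. Hence $b$ becomes
$1$ with probability $(1-p)m/L=m/\Lambda$. If $m=L$, then $b=1$.

(ii) \emph{Renewal} replaces the marked task and keeps $j$. It makes $b=1$ with
probability $x$.

Now let $W$ be the distribution of $(j,b)$ proportional to
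\begin{equation}\label{w}
w(j,b)=\binom{\Lambda-1}{j}z^{j+b},
\end{equation}
where $\binom{s}{j}=s(s-1)\cdots(s-j+1)/j!$ for real $s$. These weights are
positive because $\Lambda\ge L$. With $w(-1,1)=0$, Pascal's rule and the
definition of $\binom{s}{j}$ give
\begin{align}
w(m,0)+w(m-1,1)&=\binom{\Lambda}{m}z^m &&(m<L),\label{pascal}\\
w(m-1,1)&=\frac{m}{\Lambda}\binom{\Lambda}{m}z^m &&(m\le L).\label{absorb}
\end{align}
Thus under $W$, given $m<L$, the probability of $b=1$ is $m/\Lambda$, while
$m=L$ forces $b=1$. This is rule (i). Given $j$, the probability of $b=1$ is
$z/(1+z)=x$. This is rule (ii). Each move therefore keeps one variable and
redraws $b$ from its conditional distribution under $W$, so each move preserves
$W$.

The all-low state can be reached from any state in exactly $L$ steps. Two
independent copies of the finite chain $(j,b)$, one of them started from $W$,
therefore meet almost surely and can be run together afterwards. Hence the
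chain converges to $W$ from any start.

Finally, $n=L-m$. For $n\ge1$, Eq.~(\ref{pascal}) gives $n$ the weight
$\binom{\Lambda}{L-n}z^{L-n}$. For $n=0$, Eq.~(\ref{absorb}) gives the weight
$(1-p)\binom{\Lambda}{L}z^L$. Their ratio is Eq.~(\ref{main}). \hfill$\square$

\medskip
When $\Lambda$ is an integer, the weights (\ref{w}) can be foreseen without any
algebra. Toss $\Lambda$ coins, each low with probability $x$, mark one at
random, and impose the condition that at most $L-1$ unmarked coins be low. The
resulting distribution of $(j,b)$ is $W$. Renewal tosses the marked coin again,
and selection moves the mark to a uniformly chosen coin among those that
respect the condition. For the threshold count, then, the priority protocol
only lengthens a purely random list from $L$ to $\Lambda$ and caps its number
of low tasks. The lone factor $1-p$ in Eq.~(\ref{main}) is the fraction
$L/\Lambda$ of coins that may carry the mark when the cap is reached.

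The other steady distributions of Ref.~\cite{anteneodo} are contained in $W$.
The $n$th largest priority is at most $x$ exactly when fewer than $n$ tasks are
high, so its density is $p_n(x)=\partial_x\sum_{i<n}P_i(x)$. At the end of a
step the unmarked tasks are the old ones. The cumulative distribution of the
$n$th largest old priority, for $1\le n\le L-1$, is thus the probability that
$j\ge L-n$:
\begin{equation}\label{On}
O_n(x)=\frac1Z\sum_{j=L-n}^{L-1}\binom{\Lambda-1}{j}z^j ,
\end{equation}
where $Z=\sum_{j=0}^{L-1}\binom{\Lambda-1}{j}z^j$. Likewise, the normalization
in Eq.~(\ref{main}) is
\begin{equation}
P_0(x)=W(L-1,1)=\frac{x}{Z}\binom{\Lambda-1}{L-1}z^{L-1}.
\end{equation}
Truncated binomials of this kind are classical in the theory of loss
systems~\cite{kelly}. In that language $O_1$ is Engset's loss formula, with
$\Lambda$ sources and $L-1$ lines.

For $L\ge2$, the cumulative distribution of a uniformly chosen old priority is
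$O(x)=\langle j\rangle/(L-1)$. Averaging $b$ by rule (ii) and by rule (i) gives
$x=\langle m\rangle/\Lambda+pP_0$. Since
$\langle m\rangle=\langle j\rangle+x$,
\begin{equation}
O(x)=\frac{(L-1+p)\,x-pLP_0(x)}{(L-1)(1-p)}.
\end{equation}

For $L=2$, Eq.~(\ref{On}) reads $O_1=(1+p)x/(1-p+2px)$, the result of
Ref.~\cite{vazquez}. For $p=0$ one has $\Lambda=L$, nothing is truncated, and
$P_n=\binom Ln(1-x)^nx^{L-n}$.

To take limits, let $\pi_k$ be the steady probability that $k$ old tasks are
high, that is, $j=L-1-k$. It vanishes outside $0\le k\le L-1$. By
Eq.~(\ref{w}), $P_n=x\pi_n+(1-x)\pi_{n-1}$ and
\begin{equation}\label{ratio}
\frac{\pi_k}{\pi_{k-1}}=\frac{L-k}{(a+k)z}\qquad(1\le k\le L-1).
\end{equation}
For $0<p<1$ this ratio is at most $\theta=(1-p)(1-x)/(px)$, and it tends to
$\theta$ as $L\to\infty$ at fixed $k$. If $x>1-p$, then $\theta<1$ and
dominated convergence gives $\pi_k\to(1-\theta)\theta^k$. Hence
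$P_0\to(x-1+p)/p$ and, for $n\ge1$,
\begin{equation}
P_n\to\frac{(x-1+p)(1-p)^{n-1}(1-x)^n}{p^{n+1}x^n}.
\end{equation}
If $x\le1-p$, then $\theta\ge1$. The inequality $\pi_k+\dots+\pi_{k+K}\le1$
gives $\limsup_{L\to\infty}\pi_k\le1/(K+1)$ for every $K$, so each $P_n$ tends
to zero.

As $p\to1$ at fixed $L$, we have $\theta\to0$, so $\pi_0\to1$, $P_0\to x$ and
$P_1\to1-x$. These are also the long-time values at $p=1$. In that case
selection replaces $j$ by $\min(j+b,L-1)$, so $j$ reaches $L-1$ almost surely
and stays there.

\section{Waiting time distribution}

Let $L\ge2$ and $p<1$. Suppose that a task $X$ has just entered the list with
priority $x$, in the steady state, and let $r_\tau(x)$ be the probability that
it is executed $\tau$ steps later. Reference~\cite{anteneodo} obtains $r_1$ and
$r_2$ exactly, and Eq.~(\ref{ratio}) shortens the second formula.

The priority of $X$ is independent of the old ones, so the number $k$ of tasks
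above $X$ has distribution $\pi_k$. At each step $X$ is selected with
probability $c=1/\Lambda$, plus $p$ if it is on top. Since $\pi_0=O_1$,
\begin{equation}
r_1=c+pO_1 .
\end{equation}
For $X$ to be on top after one step, the incoming task must be low. In
addition, either $k=0$ and another task was selected, or $k=1$ and the task
above $X$ was selected. Therefore
\begin{equation}
r_2=c(1-r_1)+px\bigl[(L-1)c\,\pi_0+(p+c)\,\pi_1\bigr],
\end{equation}
which is the expression of Ref.~\cite{anteneodo}. Because $p+c=(a+1)c$,
Eq.~(\ref{ratio}) gives $x(p+c)\pi_1=(1-x)(L-1)c\,\pi_0$, and so
\begin{equation}
r_2=c(1-r_1)+pc(L-1)\,O_1 .
\end{equation}
Both probabilities are thus determined by $O_1$ alone.

\section{Avalanches}

Let $0<p<1$ and start from a list with exactly one high task. The avalanche
duration $T$ is the first step at the end of which no high task remains. The
quantity $q_t(x)$ of Ref.~\cite{anteneodo} equals $\Pr(T=t)$ up to a factor
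independent of $t$. As in Refs.~\cite{anteneodo,grinstein}, we treat this as a
first-passage problem, taking $L\to\infty$ before $t\to\infty$.

Each of the first $t$ selections finds at most $t$ high tasks. The probability
that the random protocol picks one of them in that time is therefore at most
$t^2/\Lambda$, which vanishes as $L\to\infty$. Outside this event, the number
of high tasks after $i\le\min(t,T)$ steps is $1+S_i$, where $S_i$ is the number
of high arrivals minus the number of uses of the priority protocol. The walk
$S_i$ has independent steps. They equal $+1$ with probability $u=(1-p)(1-x)$,
$-1$ with probability $d=px$, and $0$ with probability $1-u-d>0$.

We use two classical facts about walks started at $0$ with independent,
identically distributed steps in $\{-1,0,1\}$. The hitting time
theorem~\cite{hitting} says that the first visit to $-1$ occurs at time $t$
with probability $\Pr(S_t=-1)/t$. The local limit theorem~\cite{durrett} says
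that $\Pr(S_t=-1)\sim(2\pi\sigma^2t)^{-1/2}$ if the steps take all three values
and have mean zero and variance $\sigma^2$. The first fact gives
\begin{equation}
\lim_{L\to\infty}\Pr(T=t)=\frac1t\Pr(S_t=-1).
\end{equation}

To apply the second, put $\lambda=1-(\sqrt u-\sqrt d)^2$ and consider the
symmetric walk that steps to each side with probability $\sqrt{ud}/\lambda$. A
path of length $t$ ending at $-1$ has one more step down than up. Its
probability for $S$ is therefore $\lambda^t\sqrt{d/u}$ times its probability
for the symmetric walk, whose steps have variance $2\sqrt{ud}/\lambda$. Hence,
as $t\to\infty$,
\begin{equation}\label{aval}
\lim_{L\to\infty}\Pr(T=t)\sim
\left(\frac{\lambda d}{4\pi u\sqrt{ud}}\right)^{1/2}
\frac{\lambda^t}{t^{3/2}} .
\end{equation}
We have $\lambda=1$ exactly when $x=1-p$. At this critical threshold
Eq.~(\ref{aval}) is the power law of Ref.~\cite{anteneodo}, with amplitude
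$[4\pi p(1-p)]^{-1/2}$. At other thresholds the decay is exponential, as found
there. The rate and the prefactor in Eq.~(\ref{aval}) replace those that were
estimated in Ref.~\cite{anteneodo} from a Gaussian approximation.

\section{Final comments}

We have proved the steady-state formula of Ref.~\cite{anteneodo} for all
$L\ge1$ and $0\le p<1$, together with convergence from any initial list. The
original derivation is also elementary, and both rest in the end on
reversibility. The saving comes from never composing selection with renewal.
Composing them produces the tridiagonal matrix that must then be solved, and
discards the old-task count that must then be reconstructed. Kept apart, the
two moves are the two conditional distributions of $W$. The identities
(\ref{pascal}) and (\ref{absorb}) then prove stationarity and evaluate $P_n$ at
once, and the old-task distributions come out in the explicit form (\ref{On}).
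We have not addressed the waiting time distribution beyond $\tau=2$, which
Ref.~\cite{anteneodo} treats approximately.

\begin{thebibliography}{99}

\bibitem{barabasi}
A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).

\bibitem{bursts}
A. V\'azquez, J. G. Oliveira, Z. Dezs\"o, K.-I. Goh, I. Kondor, and
A.-L. Barab\'asi, Phys. Rev. E {\bf 73}, 036127 (2006).

\bibitem{vazquez}
A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).

\bibitem{transient}
A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007).

\bibitem{ksv}
J. Komj\'athy, K. Simon, and L. V\'ag\'o, \emph{A generalization of Barab\'asi
priority model of human dynamics}, arXiv:1210.6557.

\bibitem{anteneodo}
C. Anteneodo, \emph{Exact results for the Barab\'asi queuing model},
Phys. Rev. E {\bf 80}, 041131 (2009), arXiv:0907.4687.

\bibitem{atoms}
A. Vazquez, \emph{Priority queue of trapped atoms}, arXiv:2612.37166.

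\bibitem{diaconis}
P. Diaconis, K. Khare, and L. Saloff-Coste, Illinois J. Math. {\bf 54}, 963
(2010).

\bibitem{tan}
A. Tan, G. L. Jones, and J. P. Hobert, \emph{On the geometric ergodicity of
two-variable Gibbs samplers}, arXiv:1206.4770.

\bibitem{kelly}
F. P. Kelly, \emph{Reversibility and Stochastic Networks} (Wiley, Chichester,
1979).

\bibitem{grinstein}
G. Grinstein and R. Linsker, Phys. Rev. Lett. {\bf 97}, 130201 (2006).

\bibitem{hitting}
R. van der Hofstad and M. Keane, Amer. Math. Monthly {\bf 115}, 753 (2008).

\bibitem{durrett}
R. Durrett, \emph{Probability: Theory and Examples}, 4th ed. (Cambridge
University Press, Cambridge, 2010), Sec.~3.5.

\end{thebibliography}

\end{document}
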